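# Inspection Games with Heterogeneous Resources and Location Effects Encode Every Bimatrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCann and Dahan (2025) give an explicit combinatorial solution of a zero-sum inspection game with heterogeneous resources on both sides. In their model, a resource performs equally well at every location. We ask how complicated equilibria become when each player's payoff at a location is multiplied by a location factor. They become as complicated as those of arbitrary two-player games, even with unit capacities, complete information, and all data in $[1-\eta,1]$ for any fixed $\eta\in(0,1)$. From any $M\times N$ bimatrix game, we construct an inspection game with $MN+M+N$ locations whose equilibrium marginals are in bijection with the Nash equilibria of the given game. Zero-sum games yield zero-sum inspection games. Hence, with a common factor at each location, the inspection game has a strongly polynomial algorithm if and only if linear programming has one. With player-specific factors, computing an equilibrium to inverse-polynomial accuracy is PPAD-hard. All four sources of heterogeneity are needed for the latter result: with unit capacities and complete information, an exact equilibrium can be found in polynomial time if either player's factors are constant, or if either player's resources take a bounded number of distinct values.

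**Key words:** Strategic inspection; heterogeneous resources; location-dependent detection; equilibrium complexity; linear programming

## 1. Introduction

### 1.1. Motivation

The outcome of an inspection depends on the equipment, the contraband, and the site. A scanner and a canine team have different detection rates, and shipments have different values. The same team may also perform better at an orderly terminal than at a congested one.

Existing exact solutions cover parts of this picture. Bahamondes and Dahan (2024) let detection depend on the location, but give each player identical resources. McCann and Dahan (2025) let both players' resources differ, but detection does not depend on the location. Both games are solved by ordering the locations and evaluating explicit formulas. One might therefore expect a similar solution for their common generalization, at least when the differences between sites are small.

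That generalization is a very restricted game. It is described by a few lists of numbers, payoffs add up over locations, any resource can go anywhere, and best responses are found by sorting. This leads to our research question: *Which equilibrium structures can arise when small location effects are added to an inspection game with heterogeneous resources?*

### 1.2. Contributions

Throughout, capacities are one and information is complete. The hardness results therefore also hold for models that allow general capacities and player types.

– We encode any $M\times N$ bimatrix game in an inspection game with $MN+M+N$ locations and all data arbitrarily close to one (Theorem 1). The equilibrium marginals correspond bijectively to the Nash equilibria of the encoded game. The encoding preserves the zero-sum property, and it preserves approximate equilibria up to a polynomial factor.

– For the zero-sum game, a strongly polynomial algorithm exists if and only if one exists for linear programming (Corollary 1). This holds even if only the value is required. A strongly polynomial extension of the algorithms of McCann and Dahan (2025) to location-dependent detection would thus settle the rational version of Smale's ninth problem (Smale 1998).

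– When the players have different location factors, finding an equilibrium to inverse-polynomial accuracy is PPAD-hard, and deciding whether there are several pairs of equilibrium marginals is NP-hard (Corollary 2). Equilibria can fail to be interchangeable with eight locations (Example 1).

– We compute an exact equilibrium of the nonzero-sum game in polynomial time if either list of location factors is constant, or if either list of resources has boundedly many distinct values (Theorem 2). So each of the four lists is needed for the hardness result.

### 1.3. Related Work

Gal and Casas (2014) solve a hide-and-seek game with one hider and location-dependent capture probabilities. Bahamondes and Dahan (2024) allow several identical items and capacitated locations. Hellerstein and Lidbetter (2023) solve the game in which one player picks a point of a polymatroid base and the other picks a single weighted location, building on Fujishige (1980). McCann and Dahan (2025) treat heterogeneous resources on both sides, with capacities and independent types. Zero-sum games over combinatorial polytopes can also be solved by general convex optimization (Gupta et al. 2016). Corollary 1 shows that, for exact solutions, the inspection game with location factors is no easier than general linear programming.

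For nonzero-sum security games with identical resources on each side, Korzhyk et al. (2011) give a polynomial-time algorithm and prove that equilibria are interchangeable. Our game is a special case of theirs when all detection rates and damage values are zero or one. When a single target is attacked, Xu (2016) shows that equilibrium computation is polynomially equivalent to the defender's best-response problem. Corollary 2 and Example 1 show that neither tractability nor interchangeability survives heterogeneous resources on both sides.

General bilinear games are hard because they contain bimatrix games directly (Garg et al. 2011). Our payoff matrices are diagonal, and our strategy sets are invariant under all permutations of the locations. The closest hardness result we know is that of Pollatos and Kontogiannis (2026) for two-player Colonel Blotto games. They also index battlefields by matrix entries, and they use threshold payoffs to single out rows and columns. Our payoffs are linear in each player's allocation, so rows and columns must instead emerge from the equilibrium conditions.

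The connection between matrix games and linear programs is classical (Dantzig 1951, Adler 2013), as is the complementarity form of a bimatrix game (Lemke and Howson 1964). Corollary 1 is in the spirit of the equivalence between two-commodity flow and linear programming (Itai 1978, Ding et al. 2022).

## 2. Problem Description

There is a set $L$ of $n$ locations. The inspector has $n$ resources with detection rates $d\in[0,1]^L$, and the adversary has $n$ items with damage values $v\in\mathbb R_{\ge0}^L$. Resources and items are indexed by $L$ only for convenience. The players simultaneously choose permutations $\varphi$ and $\psi$ of $L$, and location $\ell$ receives resource $\varphi(\ell)$ and item $\psi(\ell)$.

Each location has two positive *location factors* $p_\ell$ and $q_\ell$. The inspector maximizes the expectation of the first sum below, and the adversary minimizes the expectation of the second:

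$$\sum_{\ell\in L}p_\ell\, d_{\varphi(\ell)}v_{\psi(\ell)},\qquad\qquad \sum_{\ell\in L}q_\ell\, d_{\varphi(\ell)}v_{\psi(\ell)}. \tag{1}$$

We denote this game by $\Gamma(d,v,p,q)$. The factor $q_\ell$ describes how conditions at $\ell$ affect detection, and $p_\ell/q_\ell$ is the weight the inspector places on a seizure there. The game is zero-sum when $p=q$. When $p=q=\mathbf 1$, it is the game of McCann and Dahan (2025) with unit capacities and one type per player, and uniform randomization is optimal for both players.

We call an instance *$\eta$-flat* if all its $4n$ numbers lie in $[1-\eta,1]$. Multiplying a list by a positive constant does not change the equilibrium strategies, so we allow rates above one during the construction and rescale at the end.

Mixed strategies matter only through their *marginals* $x_\ell=\mathbb E[d_{\varphi(\ell)}]$ and $y_\ell=\mathbb E[v_{\psi(\ell)}]$. These range over $\Pi(d)$ and $\Pi(v)$, where $\Pi(w)$ is the convex hull of the permutations of $w$. Write $\xi(S)=\sum_{\ell\in S}\xi_\ell$, and let $f_w(k)$ be the sum of the $k$ largest entries of $w$. By Rado (1952),

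$$\Pi(w)=\{\xi\in\mathbb R^L \mid \xi(L)=w(L),\ \ \xi(S)\le f_w(|S|)\ \ \forall\, S\subseteq L\}. \tag{2}$$

A strategy with given marginals can be found in polynomial time by a Birkhoff–von Neumann decomposition.

Products such as $py$ are taken coordinatewise. A point $\xi\in\Pi(w)$ is *$\kappa$-optimal* for a score vector $u$ if $\langle u,\xi'-\xi\rangle\le\kappa$ for all $\xi'\in\Pi(w)$. A pair $(x,y)$ is a *$\kappa$-equilibrium* if $x$ is $\kappa$-optimal for $py$ and $y$ is $\kappa$-optimal for $-qx$. The $0$-equilibria are exactly the marginals of the Nash equilibria of $\Gamma$, and we call them *equilibria*.

A bimatrix game is a pair $R,C\in[0,1]^{M\times N}$. The row player chooses a distribution $\bar s$ to maximize $\bar s^\top R\bar t$, and the column player chooses $\bar t$ to *minimize* $\bar s^\top C\bar t$. In a $\theta$-equilibrium, neither can improve by more than $\theta$. If $R=C$, the game is zero-sum, and we denote its value by $\operatorname{val}(R)$.

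## 3. Encoding and Characterization of Equilibrium Strategies

### 3.1. Preliminary Analysis

McCann and Dahan (2025) partition the locations into zones, within which both players are indifferent. With location factors, the inspector is indifferent where $py$ is constant, and the adversary is indifferent where $qx$ is constant. These two partitions need not agree, and our construction makes them cross.

Place the locations in a grid, with rows as the inspector's zones and columns as the adversary's zones. If $qx$ equals $z_j$ on column $j$, then row $i$ uses a total detection rate of $\sum_j z_j/q_{ij}$. This is a linear form in $z$ whose coefficients we can vary independently through the factors. The same holds for the total damage value in a column. One extra location per row and per column turns these forms into complementarity conditions.

Fix a bimatrix game $(R,C)$ and a rational $\eta\in(0,1)$. Set

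$$n=MN+M+N,\quad h=\frac{\eta}{100n^2},\quad \rho=1+h,\quad \delta=h^4,\quad \varepsilon=h^9,\quad K=3M+2N,$$

and let $A_{ij}=1+\varepsilon R_{ij}$ and $B_{ij}=1+\varepsilon C_{ij}$. The conditions we aim for are

$$s,a\in\mathbb R^M_{\ge0},\quad t,b\in\mathbb R^N_{\ge0},\qquad At+a=\mathbf 1,\quad B^\top s-b=\mathbf 1,\qquad s_ia_i=t_jb_j=0\ \ \forall\, i,j. \tag{3}$$

A *$\tau$-solution* of (3) consists of nonnegative vectors that satisfy each scalar equation up to an error of $\tau$. Write $|s|=\sum_i s_i$ and $\bar s=s/|s|$, and likewise for $t$. The first lemma records the standard link with Nash equilibria.

**LEMMA 1.** *The map $(s,t,a,b)\mapsto(\bar s,\bar t)$ is a homeomorphism from the solutions of (3) onto the Nash equilibria of $(R,C)$. Every solution has all entries in $[0,1]$. If $\tau\le 1/(4n)$, every $\tau$-solution gives a $(4n\tau/\varepsilon)$-equilibrium $(\bar s,\bar t)$.*

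The difficulty is that the rules of $\Gamma$ do not mention the grid. Either player may send any resource anywhere, so we must exclude equilibria that ignore the intended zones.

### 3.2. Construction and Equilibrium Properties

Let $i$ range over $[\![1,M]\!]$ and $j$ over $[\![1,N]\!]$. The locations are the *cells* $(i,j)$ and the *border locations* $(i,0)$ and $(0,j)$. The sets $\mathrm{Row}_i$ and $\mathrm{Col}_j$ contain cells only. Table 1 defines the instance.

**Table 1** The inspection game encoding $(R,C)$

| | Cell $(i,j)$ | $(i,0)$ | $(0,j)$ |
|---|---|---|---|
| $d$ | $\rho^{2i}(A_{ij}+\delta/N)+h^2(2j-N-1)$ | $\rho^{2i-1}$ | $\rho^{2M+j}$ |
| $v$ | $\rho^{Kj}(\rho^{3i}B_{ij}+\delta/M)+h^2(2i-M-1)$ | $\rho^{-4i}$ | $\rho^{Kj+3M+2j}$ |
| $p$ | $\rho^{-Kj-2i}/B_{ij}$ | $\rho^{5i}$ | $\rho^{-Kj-2M-j}$ |
| $q$ | $\rho^{-Kj-2i}/A_{ij}$ | $\rho^{5i}$ | $\rho^{-Kj-2M-j}$ |

The construction has four scales. Gaps of order $h$ separate the zones. The terms of order $h^2$ leave room to randomize within a zone. Strategies of $(R,C)$ are stored at scale $\delta$, and its payoffs at scale $\varepsilon$.

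The players' ordered lists of *zones* are:

- Inspector: $\{(0,N)\},\dots,\{(0,1)\},\ \mathrm{Row}_M,\{(M,0)\},\ \dots,\ \mathrm{Row}_1,\{(1,0)\}$.
- Adversary: $\{(0,N)\},\mathrm{Col}_N,\ \dots,\ \{(0,1)\},\mathrm{Col}_1,\ \{(1,0)\},\dots,\{(M,0)\}$.

The inspector's boundary between $\mathrm{Row}_i$ and $\{(i,0)\}$ is called *narrow*, as is the adversary's boundary between $\{(0,j)\}$ and $\mathrm{Col}_j$. All other boundaries between consecutive zones are *wide*.

The *reference marginals* $x^0$ and $y^0$ are obtained from $d$ and $v$ by deleting the terms $h^2(2j-N-1)$ and $h^2(2i-M-1)$. The *reference scores*, which approximate $py^0$ and $qx^0$, are

$$\begin{aligned}
\lambda_{ij}&=\rho^i+\rho^{-2i}\delta/M, & \lambda_{i0}&=\rho^i, & \lambda_{0j}&=\rho^{M+j},\\
\mu_{ij}&=\rho^{-Kj}(1+\delta/N), & \mu_{i0}&=\rho^{7i-1}, & \mu_{0j}&=\rho^{-Kj}.
\end{aligned} \tag{4}$$

To treat both players at once, let $(w,w^0,u^0)$ stand for $(d,x^0,\lambda)$ or $(v,y^0,-\mu)$, and let $G_1,\dots,G_r$ be that player's zones. Put $F_k=G_1\cup\dots\cup G_k$, with $F_0=\emptyset$. The $k$-th *deficit* of a vector $\xi$ is $\Delta_k(\xi)=w(F_k)-\xi(F_k)$. We say that $\xi$ is *near* if $\|\xi-w^0\|_\infty\le h^3$.

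**LEMMA 2.** *All entries in Table 1 lie in $[1-\eta/20,1+\eta/20]$. For each player, the following hold:*

*(i) The score $u^0$ is constant on each zone. It drops by at least $\delta/(2n)$ at each narrow boundary and by at least $h/2$ at each wide boundary.*

*(ii) Every $\xi\in\Pi(w)$ has nonnegative deficits and $\Delta_r(\xi)=0$. Every near vector with these properties lies in $\Pi(w)$. All deficits of $w^0$ are zero.*

*(iii) If $u$ equals $u_k$ on $G_k$, with $u_1\ge\dots\ge u_r$, then $w^0$ is optimal for $u$, and*

$$\forall\,\xi\in\Pi(w),\quad \langle u,w^0-\xi\rangle=\sum_{k<r}(u_k-u_{k+1})\Delta_k(\xi). \tag{5}$$

*(iv) Suppose that $\xi$ is near and $\kappa$-optimal for a score $u$, and let $\ell\in G_k$. Then*

$$u_{\ell'}\le u_\ell+\kappa/h^3\qquad\forall\,\ell'\in G_k\cup\dots\cup G_r, \tag{6}$$

$$\min\{h^3,\Delta_k(\xi)\}\,(u_\ell-u_{\ell'})\le\kappa\qquad\forall\,\ell'\in G_{k+1}. \tag{7}$$

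Thus, close to the reference marginals, only the constraints of (2) indexed by the sets $F_k$ matter. The next proposition shows that there are no equilibria elsewhere. Its proof uses the fact that the instance is almost zero-sum, even when $(R,C)$ is not.

**PROPOSITION 1.** *If $(x,y)$ is a $\kappa$-equilibrium of the instance in Table 1 and $\kappa\le\varepsilon$, then $x$ and $y$ are near, and all their deficits are at most $\delta$.*

We read the strategies of $(R,C)$ from the score differences at the narrow boundaries:

$$s_i=\frac{\rho^{2i}}{\delta}\max\{p_{i1}y_{i1}-p_{i0}y_{i0},0\},\qquad t_j=\frac{\rho^{Kj}}{\delta}\max\{q_{1j}x_{1j}-q_{0j}x_{0j},0\}. \tag{8}$$

The deficits at those boundaries supply the slack variables. Define $a_i$ and $b_j$ so that the deficit of $x$ after $\mathrm{Row}_i$ is $\rho^{2i}\delta a_i$, and the deficit of $y$ after $\{(0,j)\}$ is $\rho^{Kj}\delta b_j$. In the other direction, we use the formulas

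$$\begin{aligned}
x_{ij}&=\rho^{2i}A_{ij}(1+\delta t_j), & x_{i0}&=d_{i0}+\rho^{2i}\delta a_i, & x_{0j}&=d_{0j},\\
y_{ij}&=\rho^{Kj}B_{ij}(\rho^{3i}+\delta s_i), & y_{i0}&=v_{i0}, & y_{0j}&=v_{0j}-\rho^{Kj}\delta b_j.
\end{aligned} \tag{9}$$

**PROPOSITION 2.** *Consider the instance in Table 1.*

*(i) If $(x,y)$ is a $\kappa$-equilibrium with $\kappa\le\varepsilon$, then $(s,t,a,b)$ is a $(\kappa/h^8)$-solution of (3). If $\kappa=0$, then (9) holds.*

*(ii) If $(s,t,a,b)$ solves (3), then (9) defines an equilibrium, from which the rules above recover $(s,t,a,b)$.*

We can now state the main result.

**THEOREM 1.** *Let $(R,C)$ be an $M\times N$ bimatrix game and let $\eta\in(0,1)$ be rational. Let $\Gamma$ be obtained by dividing all entries of Table 1 by $\omega=1+\eta/20$. Then $\Gamma$ is $\eta$-flat, has $n=MN+M+N$ locations, and can be built with $O(n)$ arithmetic operations. Moreover:*

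*(i) The map $(x,y)\mapsto(\bar s,\bar t)$ given by (8) is a homeomorphism from the equilibria of $\Gamma$ onto the Nash equilibria of $(R,C)$. Here $\bar s$ depends only on $y$, and $\bar t$ only on $x$.*

*(ii) For every $\theta\in[0,1]$, this map sends $\theta h^{18}$-equilibria of $\Gamma$ to $\theta$-equilibria of $(R,C)$.*

*(iii) If $R=C$, then $\Gamma$ is zero-sum, with value*

$$\frac1{\omega^3}\Big(W+\frac{\delta^2}{1+\varepsilon\operatorname{val}(R)}\Big), \tag{10}$$

*where $W=\sum_i\big[\rho^{3i}(\sum_jA_{ij}+\delta)+\rho^{3i-1}\big]+\sum_j\rho^{3M+2j}+N\delta$.*

**EXAMPLE 1.** Let $R$ be the $k\times k$ identity matrix and let $C_{ij}=1-R_{ij}$, so that both players want to match. In each Nash equilibrium, both randomize uniformly over the same nonempty set, and every such set occurs. The inspection game therefore has $k^2+2k$ locations and exactly $2^k-1$ equilibria.

For $k=2$, there are eight locations. Let $(x,y)$ and $(x',y')$ correspond to the two pure equilibria. The pair $(x,y')$ is mapped to a mismatched profile, so it is not an equilibrium. Thus equilibria are not interchangeable. △

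## 4. Complexity of Equilibrium Computation

### 4.1. Hard Cases

From now on, all data are rational and are given as pairs of integers. An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the number of input integers and it uses polynomial space.

**COROLLARY 1.** *Fix a rational $\eta\in(0,1)$. The following statements are equivalent:*

*(a) Linear programming has a strongly polynomial algorithm.*

*(b) An equilibrium of every zero-sum instance $\Gamma(d,v,p,p)$ can be computed in strongly polynomial time.*

*(c) The value of every $\eta$-flat zero-sum instance can be computed in strongly polynomial time.*

*In addition, deciding whether the value of an $\eta$-flat zero-sum instance is at least a given number is P-complete under NC reductions.*

For $p=\mathbf 1$, the value is $d(L)v(L)/n$. Corollary 1 applies as soon as the factors may vary within any fixed interval $[1-\eta,1]$.

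**COROLLARY 2.** *Fix a rational $\eta\in(0,1)$. For $\eta$-flat instances $\Gamma(d,v,p,q)$ with $n$ locations, computing an $n^{-37}$-equilibrium is PPAD-hard, and deciding whether there is more than one pair of equilibrium marginals is NP-hard.*

We have not optimized the exponent. Both corollaries concern worst-case instances and exact or highly accurate solutions. They do not rule out efficient coarse approximations.

### 4.2. Tractable Cases

The encoding uses many distinct values in each of the four lists. Restricting any one list as below restores tractability, even if the other three are arbitrary and the game is not zero-sum.

**THEOREM 2.** *An exact equilibrium of $\Gamma(d,v,p,q)$ can be computed:*

*(i) in polynomial time, if $p$ or $q$ is constant;*

*(ii) in time $n^{O(k)}$ times a polynomial in the input length, if $d$ or $v$ takes at most $k$ distinct values.*

In case (i), a single partition into zones again serves both players. In case (ii), the best responses of the player with few resource values are described by $k-1$ thresholds. Given the right thresholds, a greedy algorithm finds the opponent's marginals, and only $n^{O(k)}$ threshold vectors need to be tried.

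## 5. Conclusion

Arbitrarily small location factors allow an inspection game with heterogeneous resources to reproduce the equilibria of any bimatrix game. They do so by making the two players' zones cross. The zero-sum game then becomes equivalent to linear programming, and the nonzero-sum game becomes PPAD-hard. For modelers, Theorem 2 shows that grouping one player's resources into a fixed number of grades keeps the unit-capacity game solvable in polynomial time.

Two questions remain open. Our encoding needs many distinct location factors, and we do not know whether hardness persists when the factors take a bounded number of values. We also do not know whether the pseudo-polynomial acquisition algorithm of McCann and Dahan (2025) has a counterpart with location-dependent detection.

## Proofs of Statements

**Proof of Lemma 1.** Consider a $\tau$-solution with $\tau\le1/(4n)$. Since $(1+\varepsilon)|s|\ge(B^\top s)_j\ge1-\tau$, we have $|s|\ge1/2$. Hence

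$$\max_i(At)_i\le1+\tau,\qquad \bar s^\top At\ge1-\tau-\sum_i\bar s_ia_i\ge1-(2M+1)\tau.$$

As $2M+1\le n$, the second inequality gives $(1+\varepsilon)|t|\ge3/4$, so $|t|\ge1/2$. In the same way,

$$\min_j(B^\top s)_j\ge1-\tau,\qquad s^\top B\bar t\le1+(2N+1)\tau.$$

Dividing by $|t|$ and $|s|$ respectively, each player's regret at $(\bar s,\bar t)$ in the game $(A,B)$ is at most $4n\tau$. Regrets in $(R,C)$ are $1/\varepsilon$ times as large. This proves the last claim, and shows that exact solutions give Nash equilibria.

In an exact solution, $s$ and $t$ are nonzero, so complementarity gives $\max_i(At)_i=\min_j(B^\top s)_j=1$. Therefore

$$s=\frac{\bar s}{\min_j(B^\top\bar s)_j},\qquad t=\frac{\bar t}{\max_i(A\bar t)_i}. \tag{EC.1}$$

Conversely, for any Nash equilibrium, (EC.1) together with $a=\mathbf 1-At$ and $b=B^\top s-\mathbf 1$ solves (3). Both maps are continuous. Finally, (EC.1) gives $|s|,|t|\le1$, and so $a_i\le1$ and $b_j\le\varepsilon$. □

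**Proof of Lemma 2.** Since $n\ge3$, we have $nh\le1/300$. All exponents of $\rho$ in Table 1 and in (4) have absolute value at most $3n^2$. These powers therefore lie in $[1-\eta/25,1+\eta/25]$, and distinct ones differ by at least $0.9h$.

Each entry of $d,v,p,q,x^0,y^0$ is within $h/10$ of its *leading power*, obtained by setting $A_{ij}=B_{ij}=1$ and dropping the terms in $\delta$ and $h^2$. This proves the first claim. In particular, all these entries lie in $[0.9,1.1]$, which we use freely below.

(i) By (4), the drops at narrow boundaries are $\rho^{-2i}\delta/M$ and $\rho^{-Kj}\delta/N$. At a wide boundary, the power of $\rho$ changes in the required direction, so the drop is at least $0.9h-\delta\ge h/2$.

(ii) Along the inspector's zones, the leading exponents of $d$ are $2M+N,2M+N-1,\dots,1$. For the adversary, the exponents on $\mathrm{Col}_j$ lie in $[Kj+3,Kj+3M]$. The exponent at $(0,j)$ lies in $[Kj+3M+2,K(j+1)]$, and the exponent at $(i,0)$ is $-4i$. Hence, in both $w$ and $w^0$, any entry in an earlier zone exceeds any entry in a later zone by at least $h/2$.

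It follows that $f_w(|F_k|)=w(F_k)$, so the first assertion follows from (2). The deleted terms sum to zero on each zone, so $w^0$ has zero deficits. It remains to prove that

$$\xi(S)\le f_w(|S|)-h^3\quad\text{for every near }\xi\text{ and every }S\notin\{F_0,\dots,F_r\}. \tag{EC.2}$$

If $|S|=|F_k|$ for some $k$, then $w^0(S)\le w^0(F_k)-h/2=f_w(|S|)-h/2$.

Otherwise, $|S|=|F_{k-1}|+m$ with $0<m<|G_k|$, and $G_k$ is a row or a column. Let $T$ consist of its last $m$ cells. In a column, these carry the $m$ largest entries of $y^0$. In a row, the entries of $x^0$ differ by at most $2\varepsilon$. The deleted terms sum to $h^2m(|G_k|-m)\ge h^2$ on $T$. Thus

$$w^0(S)\le w^0(F_{k-1}\cup T)+2n\varepsilon\le w(F_{k-1}\cup T)-h^2+2n\varepsilon\le f_w(|S|)-h^2/2.$$

In both cases, (EC.2) follows from $\xi(S)\le w^0(S)+nh^3$.

(iii) We have $w^0(G_k)-\xi(G_k)=\Delta_k(\xi)-\Delta_{k-1}(\xi)$. Summation by parts gives (5), whose terms are nonnegative. Also, $w^0\in\Pi(w)$ by (ii).

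(iv) For (6), move an amount $h^3$ from coordinate $\ell$ to coordinate $\ell'$. No deficit decreases, and the other constraints in (2) still hold by (EC.2). The gain $h^3(u_{\ell'}-u_\ell)$ is therefore at most $\kappa$. For (7), move $\min\{h^3,\Delta_k(\xi)\}$ from $\ell'$ to $\ell$. Only the $k$-th deficit changes, and it stays nonnegative, so this move is also feasible. □

**Proof of Proposition 1.** Let $X=x-x^0$ and $Y=y-y^0$. Their entries are at most $0.2$ in absolute value. For any $x'\in\Pi(d)$ and $y'\in\Pi(v)$, adding the two equilibrium inequalities gives

$$\langle py,x'-x^0\rangle-\langle qx,y'-y^0\rangle-\langle py,X\rangle+\langle qx,Y\rangle\le2\kappa.$$

The last two terms on the left add up to

$$-\langle py^0,X\rangle+\langle qx^0,Y\rangle+\sum_\ell(q_\ell-p_\ell)X_\ell Y_\ell.$$

By Table 1 and (4), all entries of $py^0-\lambda$, $qx^0-\mu$ and $q-p$ are at most $\varepsilon$ in absolute value. Consequently,

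$$\langle py,x'-x^0\rangle+\langle-qx,y'-y^0\rangle+\langle\lambda,x^0-x\rangle+\langle-\mu,y^0-y\rangle\le2\kappa+n\varepsilon\le2n\varepsilon. \tag{EC.3}$$

The third and fourth terms are nonnegative by Lemma 2(i) and (iii).

First take $(x',y')=(x^0,y^0)$. By (5) and Lemma 2(i), every deficit of $x$ and $y$ is at most $4n^2\varepsilon/\delta=4n^2h^5\le\delta$. The sum of $X$ over an inspector zone is a difference of two deficits, so it is at most $\delta$ in absolute value. The same holds for $Y$ over an adversary zone. In particular, $|X_\ell|,|Y_\ell|\le\delta$ at all border locations.

Next take $x'=x^0$ and let $y'$ vary. Then (EC.3) shows that $y^0$ is $2n\varepsilon$-optimal for $-qx$. Likewise, $x^0$ is $2n\varepsilon$-optimal for $py$. Since $2n\varepsilon/h^3\le\delta$, applying (6) at the reference marginals yields

$$q_{ij}x_{ij}\ge q_{0j}x_{0j}-\delta,\qquad p_{ij}y_{ij}\ge p_{i0}y_{i0}-\delta.$$

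Table 1 gives $q_{ij}x^0_{ij}\le q_{0j}x^0_{0j}+\delta$ and $p_{ij}y^0_{ij}\le p_{i0}y^0_{i0}+\delta$. Subtracting, we find that $q_{ij}X_{ij}$ and $p_{ij}Y_{ij}$ are at least $-3.1\delta$. Hence $X_{ij},Y_{ij}\ge-4\delta$.

The row sums of $X$ and the column sums of $Y$ are at most $\delta$, so also $X_{ij},Y_{ij}\le4n\delta$. As $4n\delta\le h^3$, both $x$ and $y$ are near. □

**Proof of Proposition 2.** If $x$ and $y$ are near, then $py$ and $qx$ are within $2h^3$ of $\lambda$ and $\mu$ in every coordinate. By Lemma 2(i),

$$py\text{ and }-qx\text{ drop by at least }h/4\text{ across each wide boundary of the respective player.} \tag{EC.4}$$

(i) Put $e=\kappa/h^3$. By Proposition 1, Lemma 2(iv) applies to $x$ and $y$, and the minimum in (7) equals the deficit. At narrow boundaries, (7) gives

$$s_ia_i\le\kappa/\delta^2=\kappa/h^8,\qquad t_jb_j\le\kappa/h^8.$$

At wide boundaries, (7) and (EC.4) show that the deficits are at most $e$. We now use the identity $\xi(G_k)=w(G_k)+\Delta_{k-1}(\xi)-\Delta_k(\xi)$. Applied to singleton zones, it shows that the four border equations in (9) hold up to an error of $e$. Applied to rows and columns, it gives

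$$\Big|x(\mathrm{Row}_i)-\rho^{2i}\Big(\sum_jA_{ij}+\delta-\delta a_i\Big)\Big|\le e,\qquad \Big|y(\mathrm{Col}_j)-\rho^{Kj}\Big(\sum_i\rho^{3i}B_{ij}+\delta+\delta b_j\Big)\Big|\le e. \tag{EC.5}$$

By (6), we have $|q_{ij}x_{ij}-q_{1j}x_{1j}|\le e$ and $q_{1j}x_{1j}-q_{0j}x_{0j}\ge-e$. By (8), the latter difference is therefore within $e$ of $\rho^{-Kj}\delta t_j$. Moreover, $|q_{0j}x_{0j}-\rho^{-Kj}|\le1.1e$. Together, these give

$$|q_{ij}x_{ij}-\rho^{-Kj}(1+\delta t_j)|\le3.1e.$$

The same three steps, applied to $py$ at $(i,j)$, $(i,1)$ and $(i,0)$, give

$$|p_{ij}y_{ij}-\rho^i-\rho^{-2i}\delta s_i|\le3.1e.$$

Dividing by $q_{ij}$ and $p_{ij}$ shows that the two cell equations in (9) hold up to an error of $4e$. Substituting them into (EC.5), we obtain

$$|(At)_i+a_i-1|\le5ne/\delta,\qquad|(B^\top s)_j-b_j-1|\le5ne/\delta.$$

Since $5ne/\delta=5n\kappa/h^7\le\kappa/h^8$, we have a $(\kappa/h^8)$-solution. If $\kappa=0$, all errors vanish and (9) holds.

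(ii) By Lemma 1, the vectors in (9) are within $2\delta$ of $x^0$ and $y^0$, so they are near. By the linear equations in (3), their deficits at narrow boundaries are $\rho^{2i}\delta a_i$ and $\rho^{Kj}\delta b_j$, and all other deficits are zero. Lemma 2(ii) gives $x\in\Pi(d)$ and $y\in\Pi(v)$.

The score $py$ equals $\rho^i+\rho^{-2i}\delta s_i$ on $\mathrm{Row}_i$ and $\rho^i$ at $(i,0)$. The vector $qx$ equals $\rho^{-Kj}(1+\delta t_j)$ on $\mathrm{Col}_j$ and $\rho^{-Kj}$ at $(0,j)$. So (8) recovers $s$ and $t$. Together with (EC.4), these expressions show that each player's score is constant on that player's zones and nonincreasing along them. By (5), the players' regrets are $\delta^2\sum_is_ia_i$ and $\delta^2\sum_jt_jb_j$. Both are zero. □

**Proof of Theorem 1.** Flatness follows from Lemma 2. The required powers of $\rho$ can be computed incrementally, with a constant number of operations per location. Dividing the four lists by $\omega$ divides marginals by $\omega$ and payoffs by $\omega^3\le2$, and it leaves $(\bar s,\bar t)$ unchanged. We may therefore work with the instance in Table 1.

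(i) Proposition 2 gives mutually inverse continuous maps between the equilibria and the solutions of (3). Lemma 1 completes the correspondence.

(ii) A $\theta h^{18}$-equilibrium of $\Gamma$ gives a $2\theta h^{18}$-equilibrium of the instance in Table 1. By Proposition 2(i), it yields a $2\theta h^{10}$-solution of (3). By Lemma 1, the regrets at $(\bar s,\bar t)$ are at most $8nh\theta\le\theta$.

(iii) If $R=C$, then $A=B$ and $p=q$. At an equilibrium (9), both $x$ and $x^0$ are optimal for $py$, so the value is

$$\langle py,x^0\rangle=\sum_i\Big[(\rho^{3i}+\delta s_i)\Big(\sum_jA_{ij}+\delta\Big)+\rho^{3i-1}\Big]+\sum_j\big(\rho^{3M+2j}-\delta b_j\big).$$

Since $\sum_jb_j=\sum_{i,j}s_iA_{ij}-N$, this equals $W+\delta^2|s|$. By (EC.1), $|s|=1/(1+\varepsilon\operatorname{val}(R))$. □

**Proof of Corollary 1.** *(a) implies (b).* By duality for the assignment problem, the inspector's optimal marginals are $x=Qd$, where $Q$ solves

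$$\max\Big\{\sum_\ell\alpha_\ell+\sum_j\beta_j\ \Big|\ \alpha_\ell+\beta_j\le p_\ell(Qd)_\ell v_j\ \ \forall\,\ell,j\in L,\quad Q\text{ doubly stochastic}\Big\}.$$

This linear program has $O(n^2)$ variables and constraints. The adversary's program is analogous.

*(b) implies (c).* The value is $\langle px,y\rangle$ at any equilibrium.

*(c) implies (a).* Consider a system $Gz\le g$, $z\ge0$, with integer data, $M$ rows and $N-1$ variables. If it is feasible, it has a vertex. By Cramer's rule and Hadamard's inequality, this vertex satisfies

$$\sum_jz_j\le T:=N\prod_i\Big(1+|g_i|+\sum_j|G_{ij}|\Big).$$

The system is thus feasible if and only if the $M\times N$ matrix game $R'=[\,TG-g\mathbf 1^\top\mid-g\,]$ has value at most zero. Put $R_{ij}=\frac12+R'_{ij}/(2+2\max_{k,l}|R'_{kl}|)$. The condition becomes $\operatorname{val}(R)\le1/2$. By (10), this holds if and only if the encoding of $(R,R)$ has value at least $\omega^{-3}(W+\delta^2/(1+\varepsilon/2))$. All numbers constructed have polynomial length, so (c) gives a strongly polynomial feasibility test.

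To find a feasible point, go through all inequalities once, turning each into an equation whenever the system stays feasible. The resulting equations define a vertex, which Gaussian elimination finds in strongly polynomial time. Applying this procedure to the combined primal–dual system solves any linear program that has an optimum. Feasibility tests identify the infeasible and unbounded cases.

The reduction from feasibility uses a bounded number of layers of sums, products, powers with polynomial exponents, quotients and comparisons. It is therefore in NC. Linear feasibility is P-hard (Dobkin et al. 1979), and the program above places the threshold problem in P. □

**Proof of Corollary 2.** Computing a $(1/k)$-equilibrium of a $k\times k$ game with payoffs in $[0,1]$ is PPAD-hard (Chen et al. 2009). Its encoding has $n=k^2+2k$ locations and polynomial length. For all sufficiently large $k$,

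$$h^{18}/k=(\eta/100)^{18}n^{-36}/k\ge n^{-37}.$$

The first claim follows from Theorem 1(ii), since games of bounded size can be solved directly. Deciding whether a bimatrix game has more than one Nash equilibrium is NP-hard (Gilboa and Zemel 1989), so the second claim follows from Theorem 1(i). □

**Proof of Theorem 2.** We use the rearrangement criterion: a permutation $\xi$ of $w$ minimizes $\langle u,\cdot\rangle$ over $\Pi(w)$ if and only if $u_\ell<u_{\ell'}$ implies $\xi_\ell\ge\xi_{\ell'}$.

(i) Suppose that $q$ is constant. Let $y$ minimize $\sum_\ell p_\ell y_\ell^2$ over $\Pi(v)$. This is a lexicographically optimal base in the sense of Fujishige (1980). It solves a convex quadratic program over doubly stochastic matrices, so it can be computed exactly in polynomial time (Kozlov et al. 1979). By first-order optimality, $y$ minimizes $\langle py,\cdot\rangle$ over $\Pi(v)$.

Let the inspector assign better resources to larger entries of $py$, breaking ties uniformly at random. The resulting $x$ is a best response to $y$, and $x_\ell<x_{\ell'}$ implies $p_\ell y_\ell<p_{\ell'}y_{\ell'}$. Every plan minimizing $\langle py,\cdot\rangle$ therefore minimizes $\langle x,\cdot\rangle$. Hence $y$ is a best response to $x$.

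If $p$ is constant, let $x$ minimize $\sum_\ell q_\ell x_\ell^2$ over $\Pi(d)$. Let $y$ be the adversary's best response with uniform tie-breaking. Then $y_\ell>y_{\ell'}$ implies $q_\ell x_\ell<q_{\ell'}x_{\ell'}$. Since $x$ minimizes $\langle qx,\cdot\rangle$, it maximizes $\langle y,\cdot\rangle$.

(ii) Suppose first that $v$ takes the values $w_1>\dots>w_k$, with multiplicities $m_1,\dots,m_k$. Let $\mathcal Z$ be the set of threshold vectors

$$0=z_0\le z_1\le\dots\le z_{k-1}\le z_k=\max_\ell q_\ell\cdot\max_\ell d_\ell.$$

For $z\in\mathcal Z$, define

$$\phi_z(\zeta)=w_k\zeta+\sum_{j<k}(w_j-w_{j+1})\min\{\zeta,z_j\},\qquad \Psi_z(x)=\sum_\ell\frac{p_\ell}{q_\ell}\,\phi_z(q_\ell x_\ell).$$

With $\alpha_j=\sum_{i<j}(w_i-w_{i+1})z_i$, we have $\phi_z(\zeta)\le\alpha_j+w_j\zeta$, with equality on $[z_{j-1},z_j]$.

*Step 1: For some $z$, every maximizer of $\Psi_z$ over $\Pi(d)$ is part of an equilibrium.* Take an equilibrium $(x,y)$ and an adversary strategy $\sigma$ with marginals $y$. For $0<j<k$, let $z_j$ be the $(m_1+\dots+m_j)$-th smallest entry of $qx$. If a plan puts value $w_j$ at $\ell$, define its *gap* at $\ell$ against $x'\in\Pi(d)$ as

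$$\alpha_j+w_jq_\ell x'_\ell-\phi_z(q_\ell x'_\ell)\ge0.$$

The plan's loss against $x'$ is the sum of its gaps plus a quantity that does not depend on the plan. A strategy with zero gaps is therefore a best response. Against $x$, the sorted plan has zero gaps, so $\sigma$ has zero gaps too.

Let $\gamma_\ell(x')$ be the expected gap of $\sigma$ at $\ell$ against $x'$. Since $\gamma_\ell(x)=0$,

$$\Psi_z(x)-\Psi_z(x')=\langle py,x-x'\rangle+\sum_\ell\frac{p_\ell}{q_\ell}\gamma_\ell(x').$$

Both terms on the right are nonnegative. If $x'$ maximizes $\Psi_z$, both vanish, so $(x',y)$ is an equilibrium.

*Step 2: An explicit maximizer.* Split each coordinate $x_\ell$ into $k$ segments, the $j$-th having capacity $(z_j-z_{j-1})/q_\ell$ and weight $p_\ell w_j$. Then $\Psi_z(x)$ is the largest weight of a split of $x$. The splits of points of $\Pi(d)$ are the bases of a polymatroid, obtained from the rank function $S\mapsto f_d(|S|)$ by taking parallel copies and imposing upper bounds.

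By the greedy theorem of Edmonds (1970), a maximum-weight base is found by ordering the segments by nonincreasing weight and giving each its rank increment. This order does not depend on $z$, and it lists the segments of each location by increasing $j$. Let $U^i_\ell(z)$ be the total capacity at $\ell$ among the first $i$ segments. It equals $z_j/q_\ell$ for an index $j$ that does not depend on $z$. The rank of the first $i$ segments is

$$\min_{0\le m\le n}\big\{f_d(m)+\text{the sum of the }n-m\text{ smallest entries of }U^i(z)\big\}. \tag{EC.6}$$

Adding the increments of (EC.6) at each location gives a maximizer $x(z)$ of $\Psi_z$.

*Step 3: Enumeration.* We subdivide $\mathcal Z$ into relatively open polyhedra in four rounds. The rounds fix the outcomes, including ties, of the following comparisons:

1. All pairs among the numbers $z_j/q_\ell$. Each expression inside (EC.6) is then affine in $z$.
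2. All pairs of expressions inside (EC.6), for each $i$. The vector $x(z)$ is then affine.
3. All pairs of entries of $x(z)$, and all pairs of entries of $qx(z)$.
4. For each $m$, the sum of the $m$ largest entries of $x(z)$ against $f_d(m)$.

Each round cuts each current piece by polynomially many hyperplanes in dimension at most $k-1$. There are thus $n^{O(k)}$ pieces. They can be enumerated, with a rational point in each, by inserting the hyperplanes one at a time and solving linear programs.

On each piece, the weak order of $qx(z)$ is fixed, and hence so is the set of the adversary's best responses. The tight constraints of (2) at $x(z)$ are also fixed, and hence so is the set of scores for which $x(z)$ is optimal. The set of $y$ that complete $x(z)$ to an equilibrium is therefore constant on the piece. By Step 1, it is nonempty for some piece.

For each sample point, we set $x=x(z)$ and search for such a $y$. The variables are a doubly stochastic matrix $Q$, the vector $y=Qv$, and vectors $\beta,\beta'\in\mathbb R^L$. The constraints are

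$$\langle qx,y\rangle\le\min_{y'\in\Pi(v)}\langle qx,y'\rangle,\qquad \beta_\ell+\beta'_i\ge p_\ell y_\ell d_i\ \ \forall\,\ell,i\in L,\qquad \beta(L)+\beta'(L)\le\langle py,x\rangle.$$

The minimum is a constant found by sorting. By assignment duality, this linear system is feasible exactly when $x$ is part of an equilibrium, and any solution provides $y$.

If instead $d$ takes the values $w_1<\dots<w_k$, exchange $(x,d,p)$ with $(y,v,q)$. The same formula makes $\phi_z$ convex, with $\phi_z(\zeta)\ge\alpha_j+w_j\zeta$. Step 1 then holds with the sign of the gaps reversed and with minimizers of $\Psi_z$. In Step 2, ordering the segments by nondecreasing weight gives a minimum-weight base. Step 3 uses the same subdivision, with minimization and maximization exchanged in the final system. □
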